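# Robust SINR-constrained MISO downlink beamforming: how large can the semidefinite relaxation gap be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study power minimization in a multi-input single-output downlink under worst-case signal-to-interference-plus-noise ratio constraints, with channel errors in balls or ellipsoids. Let $V$ be the value of the semidefinite relaxation (SDR), and let user $k$ have target $\gamma_k$, error radius $\epsilon_k$ and noise variance $\sigma_k^2$. Song et al. proved that the SDR is tight if $\epsilon_k^2V/\sigma_k^2<\gamma_k$ for all $k$, and suggested that this bound might be improved. For every common target $\gamma$, we determine the worst ratio of the optimal beamforming power to $V$ over systems of all sizes with $\epsilon_k^2V/\sigma_k^2\le\rho$. It equals $1$ for $\rho\le\gamma$, equals $1/(1+\gamma-\rho)$ for $\gamma<\rho<\gamma+1$, and is infinite for $\rho\ge\gamma+1$. For $\rho>\gamma+1$, beamforming can be infeasible although the SDR is feasible. The upper bound comes from a deterministic rounding procedure. The matching examples use equal noise variances and balls of equal radius.

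## Introduction

In the multi-input single-output (MISO) downlink, a base station chooses one beamformer per user to meet signal-to-interference-plus-noise ratio (SINR) targets at minimum power. With exact channel knowledge, convex optimization solves this problem [1]. If the targets must hold for every channel in an uncertainty region, a standard approach is the semidefinite relaxation (SDR) of [2].

Song, Shi, Sanjabi, Sun and Luo [3] showed that the SDR is tight when

$$\rho_k\triangleq\epsilon_k^2V/\sigma_k^2<\gamma_k\quad\text{for all }k. \tag{1}$$

For targets of at least one, they also proved tightness with two antennas, and showed that with three antennas at most one optimal covariance has rank above one. In their numerical examples, higher rank appeared only for ellipsoids, and the bound (1) was conservative. They left its improvement as a problem [3, Remark 4].

Other sufficient conditions appear in [4–6]. In particular, Ma, Pan, So and Chang [6] gave one that can be checked directly from the channel estimates. Occasional higher-rank solutions have been observed numerically for balls as well [5], [6, Table 1]. These works ask when the relaxation is exact. To our knowledge, neither the sharpness of (1) nor the worst-case power loss beyond it has been determined.

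In this article we settle both questions. For a common target $\gamma$, tightness is guaranteed up to $\rho_k=\gamma$, feasibility of beamforming is guaranteed up to $\rho_k=\gamma+1$, and neither threshold can be raised. Between them we find the worst-case gap exactly. The upper bound also covers unequal targets and covariances of any prescribed rank. The lower bound allows the system size to grow, but near certain targets it is approached with only two or three antennas.

Our examples use the load $\gamma/(1+\gamma)$ and the tight frames familiar from the user capacity of CDMA systems [7]. We assemble the frames from overlapping Fourier blocks, as in spectral tetris [8].

The next two sections state the problem and the rounding lemma. Section "Main results" determines the gap. We then treat small arrays and higher ranks. Two proofs are given in the appendices.

*Notations:* $e_\ell$ is the $\ell$th coordinate vector, $[A]_{\ell\ell}$ is a diagonal entry of $A$, and $\mathrm{eig}_i(A)$ is the $i$th largest eigenvalue of a Hermitian matrix. We write $x_+=\max\{x,0\}$ and read $1/0$ as $+\infty$.

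## System model and problem formulation

A base station with $M$ antennas serves $K$ single-antenna users. The channel of user $k$ lies in

$$\mathcal U_k=\{\tilde h_k+\delta:\ \delta^HB_k\delta\le\epsilon_k^2\}\subset\mathbb C^M .$$

We normalize the positive definite matrix $B_k$ to have smallest eigenvalue one, so that $\epsilon_k$ is the longest semi-axis. Balls correspond to $B_k=I$. All $\epsilon_k,\sigma_k,\gamma_k$ are positive. For covariances $G_k\succeq0$, put

$$S=\sum_iG_i,\qquad Q_k=S-G_k,\qquad X_k=G_k/\gamma_k-Q_k ,$$

and consider

$$\min\ \mathrm{Tr}(S)\quad\text{s.t.}\quad h^HX_kh\ge\sigma_k^2\ \ \forall h\in\mathcal U_k,\quad G_k\succeq0,\quad \mathrm{rank}(G_k)\le r\quad\forall k. \tag{$P_r$}$$

Let $V_r$ be its value, with $V_r=\infty$ if it is infeasible. A finite value is attained, because the feasible set is closed and the objective is coercive.

Problem $(P_1)$ is the robust beamforming problem, with $G_k=g_kg_k^H$. Problem $(P_M)$ is its SDR, and $V=V_M$. We consider only instances with $V<\infty$, and define $\rho_k$ as in (1). Our object is

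$$\Gamma(\gamma,\rho)=\sup\{V_1/V:\ \gamma_k=\gamma\text{ and }\rho_k\le\rho\text{ for all }k\},$$

where $\gamma,\rho>0$ and the supremum is over instances of all sizes.

## SDP relaxation and its rounding

We use the S-procedure [9] in homogeneous form.

**Lemma 1.** Let $X$ be Hermitian, $E$ a square matrix, $B\succ0$ and $\epsilon>0$. Suppose that $(c+E\delta)^HX(c+E\delta)\ge\sigma^2$ whenever $\delta^HB\delta\le\epsilon^2$. Then there is $\lambda\ge0$ such that, for all $\tau\in\mathbb C$ and all $\delta$,

$$(\tau c+E\delta)^HX(\tau c+E\delta)\ge(\sigma^2+\lambda\epsilon^2)|\tau|^2-\lambda\delta^HB\delta .$$

The next lemma lowers the rank of one covariance. The margin lost is controlled both by the interfering power and by the power saved.

**Lemma 2.** Let $\{G_k\}$ be feasible for the SDR, and let $1\le r<M$. For each $k$ there are $t_k\ge0$ and a nonzero matrix $W_k$ of rank at most $r$, with $0\preceq W_k\preceq G_k$, such that

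(a) $h^H(W_k/\gamma_k-Q_k)h\ge\sigma_k^2-t_k\epsilon_k^2$ for all $h\in\mathcal U_k$;

(b) $rt_k\le\mathrm{Tr}(Q_k)$ and $\gamma_krt_k\le\mathrm{Tr}(G_k-W_k)$.

*Proof.* See Appendix 1. The construction uses a monotone scalar search and a simultaneous diagonalization. □

## Main results

### An upper bound on the gap

**Theorem 1.** Suppose the SDR is feasible. Let $r\ge1$ and $\theta=\max_k(\rho_k/r-\gamma_k)_+$. If $\theta\le1$, then $(P_r)$ is feasible. If $\theta<1$, then

$$V_r\le\frac{V}{1-\theta}.$$

*Proof.* We may assume $r<M$. Apply Lemma 2 to an optimal solution of the SDR. Let $s=\max_i t_i\epsilon_i^2/\sigma_i^2$, attained at $i=k$, and put $x=rt_k/V$. By (b),

$$(1+\gamma_k)rt_k\le V-\mathrm{Tr}(W_k)<V .$$

Thus $x<1-\gamma_kx$. For $\theta\le1$ it follows that $s=x\rho_k/r\le(\gamma_k+\theta)x<1$.

Replacing every $G_i$ by $W_i$ cannot increase interference. By (a), the matrices $W_i/(1-s)$ are therefore feasible for $(P_r)$. By (b), their total power is at most

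$$V\,\frac{1-\gamma_kx}{1-\gamma_kx-\theta x}\le\frac V{1-\theta},$$

where the last step uses $x<1-\gamma_kx$. □

### A reduced problem

In the rest of the main text, all targets equal $\gamma$ and users are numbered $0,\dots,K-1$. We put $\beta=\gamma/(1+\gamma)$, so that $X_j=G_j/\beta-S$.

A *layout* consists of vectors $a_0=\sqrt\beta\,e_1,\ a_1,\dots,a_{K-1}$ with $\|a_j\|^2=\beta$, and a matrix $D=\mathrm{diag}(d_\ell)\succeq0$ with $d_1=0$. Put $F=I-\sum_ja_ja_j^H$. Given a layout and $\epsilon>0$, consider

$$
\begin{aligned}
\min_{G_j\succeq0}\quad&\mathrm{Tr}(DS)\\
\text{s.t.}\quad&(e_1+D^{1/2}\delta)^HX_0(e_1+D^{1/2}\delta)\ge1\quad\forall\,\|\delta\|\le\epsilon,\\
&a_j^HX_ja_j\ge0,\quad j\ge1 .
\end{aligned}\tag{R}
$$

Let $R_r$ be its infimum when all ranks are at most $r$. Call a feasible point *strict* if all the displayed scalar inequalities are strict.

**Lemma 3.** Suppose (R) has a strict point of cost less than $v$. Then there is an instance with the same $M$, $K$ and $\gamma$, with unit noise variances and balls of radius $\epsilon$, such that $V<v$ and $V_r\ge R_r$ for every $r$.

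*Proof.* For $\eta>0$, let $D_\eta=D+\eta I$ and take

$$\tilde h_0=D_\eta^{-1/2}e_1,\qquad \tilde h_j=\eta^{-1}D_\eta^{-1/2}a_j\quad(j\ge1).$$

Write the covariances of this instance as $D_\eta^{1/2}G_jD_\eta^{1/2}$. The power is then $\mathrm{Tr}(D_\eta S)$. The constraints require, for all $\|\delta\|\le\epsilon$,

$$(e_1+D_\eta^{1/2}\delta)^HX_0(e_1+D_\eta^{1/2}\delta)\ge1,$$

$$(a_j+\eta D_\eta^{1/2}\delta)^HX_j(a_j+\eta D_\eta^{1/2}\delta)\ge\eta^2\quad(j\ge1).$$

Since $D_\eta\succeq D$, the first implies the constraint on user 0 in (R), and the power is at least $\mathrm{Tr}(DS)$. The second, at $\delta=0$, implies the other constraints of (R). Hence $V_r\ge R_r$. By continuity, the given strict point is feasible with power less than $v$ for all small $\eta$. □

**Lemma 4.** At a feasible point of (R), let $\Delta_j=\mathrm{Tr}(G_j)-a_j^HG_ja_j/\beta$ be the power of $G_j$ orthogonal to $a_j$.

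(a) We have the following identity, in which every term on the left is nonnegative:

$$\sum_{j\ge0}a_j^HX_ja_j+\sum_{j\ge0}\Delta_j=\mathrm{Tr}(FS). \tag{2}$$

(b) There is $\lambda\ge0$ such that, with $N=1+\lambda\epsilon^2$, all $\tau$ and $\delta$ satisfy

$$(\tau e_1+D^{1/2}\delta)^HX_0(\tau e_1+D^{1/2}\delta)\ge N|\tau|^2-\lambda\|\delta\|^2 . \tag{3}$$

In particular, $a_0^HX_0a_0\ge\beta N$.

(c) If $G_0=g_0g_0^H$, then for each $\ell\ne1$ there is a vector $x=\tau e_1+\sqrt{d_\ell}\,e_\ell$ with

$$x^HQ_0x+N|\tau|^2\le\lambda . \tag{4}$$

*Proof.* Summing $a_j^HX_ja_j+\Delta_j=\mathrm{Tr}(G_j)-a_j^HSa_j$ over $j$ gives (a). Part (b) is Lemma 1. For (c), feasibility forces $e_1^Hg_0\ne0$. Choose $\tau$ so that $x\perp g_0$, and take $\delta=e_\ell$ in (3). □

We build layouts from groups of $m$ users. Let $w\ge0$ be a weight vector with sum $m\beta$, supported on at most $m$ antennas $\ell_0<\ell_1<\cdots$. With $\omega=e^{2\pi\mathrm i/m}$, the *group with weights $w$* consists of the vectors

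$$m^{-1/2}\sum_s\sqrt{w_{\ell_s}}\;\omega^{js}e_{\ell_s},\qquad j=1,\dots,m .$$

Each has squared norm $\beta$, and their outer products sum to $\mathrm{diag}(w)$. If a user of this group has $G_j=\phi\,a_ja_j^H$ and $S$ is diagonal, then

$$m\,a_j^HX_ja_j=\sum_\ell w_\ell\,(\phi-[S]_{\ell\ell}). \tag{5}$$

For $0<\kappa<1-\beta$, define

$$\mu_0=\kappa\bigl(1-(1+\gamma)\kappa\bigr),\qquad \nu=\frac{\gamma\kappa}{\mu_0}=\frac{\beta}{1-\beta-\kappa}. \tag{6}$$

Note that $\nu\to\gamma$ as $\kappa\to0$.

**Lemma 5.** Let $\gamma,\epsilon>0$, let $0<\kappa<1-\beta$ with $\kappa\notin\mathbb Z+\beta\mathbb Z$, and let $v>\nu$. There is a layout for which (R) has a strict point of cost less than $v$, while

$$R_1\ge\frac{\beta}{\bigl(1-\beta\epsilon^2/(1+\kappa)\bigr)_+}.$$

*Proof.* See Appendix 2. □

### The exact worst-case gap

**Theorem 2.** For every $\gamma>0$,

$$\Gamma(\gamma,\rho)=\begin{cases}1,&0<\rho\le\gamma,\\[2pt] \dfrac1{1+\gamma-\rho},&\gamma<\rho<\gamma+1,\\[6pt] \infty,&\rho\ge\gamma+1.\end{cases}$$

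If $\rho\le\gamma+1$, beamforming is feasible for every instance in the definition of $\Gamma$. If $\rho>\gamma+1$, it is infeasible for some such instance. All of this remains true when the instances are restricted to unit noise variances and balls of a common radius.

*Proof.* Theorem 1 gives the upper bounds and the feasibility claim. Since $V_1\ge V$, only $\rho>\gamma$ remains.

Fix $\epsilon$ with $\gamma\epsilon^2<\rho$. Apply Lemmas 5 and 3 with $\kappa$ small and $v$ close to $\nu$. The resulting instance has $\rho_k<\epsilon^2v<\rho$ for all $k$, and

$$\frac{V_1}V\ge\frac{\beta}{v\,\bigl(1-\beta\epsilon^2/(1+\kappa)\bigr)_+}.$$

If $\rho\le\gamma+1$, then $\beta\epsilon^2<1$. As $\kappa\to0$ and $v\to\gamma$, the right side tends to $1/(1+\gamma-\gamma\epsilon^2)$. Letting $\gamma\epsilon^2$ increase to $\rho$ proves the lower bound.

If $\rho>\gamma+1$, choose $\epsilon$ with $\gamma+1<\gamma\epsilon^2<\rho$. Then $\beta\epsilon^2>1+\kappa$ for small $\kappa$, so $V_1=\infty$. □

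**Remark 1.** Apart from its endpoint, condition (1) is thus the best tightness condition that depends only on a common target $\gamma$ and on $\max_k\rho_k$. Any improvement must use further information, such as the channel geometry used in [6] or the size of the system. The transition is narrow. For $\gamma=10$, the SDR is tight at $\rho=10$, the worst-case gap is $2$ at $\rho=10.5$, and the gap is unbounded at $\rho=11$.

**Remark 2.** The relative errors $\epsilon/\|\tilde h_k\|$ in Lemma 3 tend to zero with $\eta$, so they can be made arbitrarily small. The estimates can also be made linearly independent. For each $j\ge1$, add an antenna on which $\tilde h_j$ equals $\epsilon/2$ and all other estimates vanish. Feasible covariances stay feasible when padded with zeros. The new balls contain the old ball of user 0 and the old centers of the other users. These are the only channels used to prove $V_r\ge R_r$, so that bound is preserved.

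## Special case: two and three transmit antennas

The size of the layout in Lemma 5 grows as the bound is approached. Near certain targets, a single group suffices.

Let $K>M>r$, and suppose that $K\beta=M-r+r\kappa$ with $0<\kappa<1-\beta$. The *single-group layout* consists of user 0 and one group of $m=K-1$ users, with

$$w=(1-\beta,\underbrace{\kappa,\dots,\kappa}_{r},1,\dots,1),\qquad D=\sum_{\ell=2}^{r+1}e_\ell e_\ell^H .$$

Here $F=(1-\kappa)D$. Take

$$G_j=\phi\,a_ja_j^H\quad(j\ge1),\qquad G_0=(\beta\phi+\gamma)e_1e_1^H+\gamma\kappa\phi D .$$

The constraint on user 0 holds with equality for every $\delta$. The right side of (5) is $r\mu_0\phi-\beta$, and the cost is $r(1+\gamma)\kappa\phi$. Choose $\phi$ slightly above $\beta/(r\mu_0)$, and scale all covariances up slightly. This shows that

$$\text{the single-group layout has strict points of cost less than any }v>\nu. \tag{7}$$

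**Theorem 3.** Fix $K>M\ge2$ and put $\gamma_*=(M-1)/(K-M+1)$. Let $0<\theta\le1$ and $1<c<1/(1-\theta)$. For every $\gamma>\gamma_*$ sufficiently close to $\gamma_*$, there is a ball instance with $M$ antennas, $K$ users and common target $\gamma$, such that $\rho_k\le\gamma+\theta$ for all $k$ and $V_1>cV$.

*Proof.* Choose $\epsilon$ with $\gamma_*\epsilon^2<\gamma_*+\theta$ and $1/(1+\gamma_*-\gamma_*\epsilon^2)>c$. Use the single-group layout with $r=1$. As $\gamma\downarrow\gamma_*$, we have $\kappa\to0$, $\beta\to\beta_*=(M-1)/K$ and $\nu\to\gamma_*$. By (7) and Lemma 3, it suffices to prove

$$\liminf_{\gamma\downarrow\gamma_*} R_1\ge\frac{\beta_*}{1-\beta_*\epsilon^2}. \tag{8}$$

Consider a sequence of rank-one feasible points of bounded cost, with $\kappa\to0$. After a change of phases, write

$$g_j=\kappa^{-1/2}s_ja_j+q_j,\qquad s_j\ge0,\quad q_j\perp a_j .$$

By (2), the quantities $\|q_j\|^2=\Delta_j$, $a_j^HX_ja_j$, $N$ and $\lambda$ are bounded.

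For $j\ge1$, the second coordinate of $g_j$ is $y_j=s_ju_j+e_2^Hq_j$, where $u_j=\omega^j/\sqrt m$. The cost is at least $\|y\|^2$, so these $s_j$ are bounded. Hence $\kappa[Q_0]_{11}$ is bounded. Since $[X_0]_{11}$ is bounded, so is $s_0$. Pass to a subsequence on which all these quantities converge, and use the same symbols for their limits.

Multiplying $a_j^HX_ja_j$ by $\kappa$ and taking the limit gives

$$\beta_*s_j^2=\sum_i|a_i^Ha_j|^2s_i^2\qquad\text{for all }j.$$

The limiting $a_j$ are orthogonal to $e_2$, so $\sum_i|a_i^Ha_j|^2=a_j^H(I-F)a_j=\beta_*$. Thus each $s_j^2$ is a weighted average of the $s_i^2$. Moreover, $a_0^Ha_j\ne0$ for all $j$. The largest $s_j$ must therefore equal $s_0$, and then all $s_j$ have a common value $s$.

Before the limit, (2) and $\Delta_0\ge[G_0]_{22}$ give $\beta N\le\|y\|^2-\sum_{j\ge1}|e_2^Hq_j|^2$. In the limit,

$$\beta_*N\le\|y\|^2-\|y-su\|^2=2s\,\mathrm{Re}(u^Hy)-s^2\le|u^Hy|^2 . \tag{9}$$

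In particular, $s>0$.

By (4) with $\ell=2$, the multiplier $\lambda$ is at least the squared distance from $y$ to the complex line spanned by $(e_1^Hg_j)_{j\ge1}$. Because $s>0$, this line converges to the line spanned by $(1,\dots,1)^T$, which is orthogonal to the unit vector $u$. In the limit, therefore, $\lambda\ge|u^Hy|^2\ge\beta_*N$.

It follows that $N\ge1+\beta_*\epsilon^2N$. By (9), the limiting cost is at least $\|y\|^2\ge\beta_*N$. This proves (8). □

**Remark 3.** For $(M,K)=(2,3)$, the gap is unbounded as the target decreases to $1/2$. For $(M,K)=(3,4)$, it is unbounded as the target decreases to $1$. The latter instances satisfy the hypotheses of [3, Theorem 3]. The single higher-rank covariance allowed by that theorem can thus save an arbitrarily large factor in power, even when all $\rho_k\le\gamma+1$.

## Extension: covariances of higher rank

Theorem 1 shows that rank $r$ attains the SDR value whenever $\rho_k\le r\gamma_k$ for all $k$. The factor $r$ cannot be increased.

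**Theorem 4.** Let $r\ge1$ and $c>r$. Every nonempty open interval of positive numbers contains a common target $\gamma$ for which some ball instance has $\rho_k<c\gamma$ for all $k$ and $V_r>V$.

*Proof.* Choose $\epsilon$ with $r<\epsilon^2<c$. The fractions $(M-r)/K$ with $K>M>r$ are dense in $(0,1)$. We can therefore choose a single-group layout with $\gamma$ in the given interval and $\kappa$ so small that $\epsilon^2\nu<c\gamma$. By (7) and Lemma 3, it suffices to show that $R_r>\nu$.

Feasible points of bounded cost form a bounded set. Indeed, (2) bounds every $\Delta_j$ and $[X_0]_{11}$. For $j\ge1$, the bounds on $\Delta_j$ and $[G_j]_{22}$ bound $G_j$, since $e_2^Ha_j\ne0$. The bounds on $\Delta_0$ and $[X_0]_{11}$ then bound $G_0$. So if $R_r\le\nu$, some feasible point with ranks at most $r$ has cost $T\le\nu$.

Sum (3) over $\tau=0$ and $\delta=e_2,\dots,e_{r+1}$. This gives $\mathrm{Tr}(DG_0)\ge\beta(T-r\lambda)$. Combining it with (2) and (6), we obtain

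$$\beta\ge(1-\kappa-\beta)T\ge\beta+\beta\lambda(\epsilon^2-r)+\bigl(\Delta_0-\mathrm{Tr}(DG_0)\bigr)+\sum_{j\ge1}\Delta_j .$$

The last three terms are nonnegative, so they vanish. Thus $\lambda=0$, the matrix $G_0$ is supported on the first $r+1$ antennas, and $G_j=\phi_ja_ja_j^H$ for $j\ge1$.

By (3), $G_0\succeq\gamma(Q_0+e_1e_1^H)$ as forms on the first $r+1$ coordinates. In particular, $G_0\succeq\gamma e_1e_1^H$. Every user $j\ge1$ therefore receives positive interference, which forces $\phi_j>0$. Then $Q_0\succeq(\min_j\phi_j)\,\mathrm{diag}(w)\succ0$, and so $G_0$ has rank $r+1$. This is a contradiction. □

## Conclusions

For a common SINR target and unrestricted system size, we have determined the worst-case gap of the SDR as a function of the parameter $\epsilon^2V/\sigma^2$ introduced in [3]. The tightness threshold $\gamma$ is optimal even for balls, and the feasibility threshold lies exactly one unit above it. The extremal channels are specially constructed, so these results are compatible with the frequent tightness seen on random channels. We have not determined the exact gap for each fixed $(M,K,\gamma)$, or the exact gap beyond the threshold for ranks $r\ge2$.

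## Appendices

### Appendix 1: proof of Lemma 2

We drop the index $k$. Apply Lemma 1 with $c=\tilde h$ and $E=I$, and substitute $\delta=h-\tau\tilde h$. With $s=\lambda\tilde h^HB\tilde h-\sigma^2-\lambda\epsilon^2$, we obtain, for all $h$ and $\tau$,

$$h^HXh\ge-s|\tau|^2+2\lambda\,\mathrm{Re}(\bar\tau\,\tilde h^HBh)-\lambda h^HBh . \tag{10}$$

Taking $h=0$ gives $s\ge0$, and hence $\lambda\tilde h^HB\tilde h>0$. Taking $h=\tilde h$ and $\tau\to+\infty$ then excludes $s=0$. Define

$$C=\frac{\lambda^2}{s}B\tilde h\tilde h^HB-\lambda B,\qquad \Pi=B-\frac{B\tilde h\tilde h^HB}{\tilde h^HB\tilde h},\qquad \mathcal H=\{h:\tilde h^HBh=0\}.$$

The maximum over $\tau$ of the right side of (10) is $h^HCh$. Thus $C\preceq X$, and the choice $\tau=1$ shows that $h^HCh\ge\sigma^2$ on $\mathcal U$.

Similarly, $h^H\Pi h=\min_\tau(h-\tau\tilde h)^HB(h-\tau\tilde h)$. Thus $\Pi\succeq0$, and $h^H\Pi h\le\epsilon^2$ on $\mathcal U$. On the hyperplane $\mathcal H$, we have $h^HCh\le0$ and $h^H\Pi h\ge\|h\|^2$.

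*Choice of $t$.* For $t\ge0$, put $A(t)=\gamma(Q+C-t\Pi)$, so that

$$G-A(t)\succeq\gamma t\Pi\succeq0 . \tag{11}$$

Let $t_*=\mathrm{eig}_r(Q)$. The form $Q-t_*I$ is nonpositive on a subspace of codimension $r-1$. The form $A(t_*)$ is nonpositive on the intersection of this subspace with $\mathcal H$. Hence $\mathrm{eig}_{r+1}(A(t_*))\le0$.

Let $t$ be the least nonnegative number with $\mathrm{eig}_{r+1}(A(t))\le0$, and put $A=A(t)$. Then $rt\le rt_*\le\mathrm{Tr}(Q)$, which is the first inequality in (b).

*Choice of $W$.* The matrices $G$ and $G-A$ are positive semidefinite, so they are simultaneously diagonalizable by congruence. Write

$$G=T\,\mathrm{diag}(p_i)\,T^H,\qquad A=T\,\mathrm{diag}(\alpha_i)\,T^H,$$

with $T$ invertible, $p_i\ge0$ and $\alpha_i\le p_i$. Set $W=T\,\mathrm{diag}((\alpha_i)_+)\,T^H$.

Then $0\preceq W\preceq G$, and $\mathrm{rank}(W)\le r$ by the law of inertia. Also $W\succeq A$, which gives (a). Since $\tilde h^HA\tilde h\ge\gamma\sigma^2>0$, the matrix $W$ is nonzero.

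*The power saved.* The second inequality in (b) is trivial if $t=0$. If $t>0$, continuity gives $\mathrm{eig}_{r+1}(A)=0$. At least $r+1$ of the $\alpha_i$ are then nonnegative, so $\ker(W-A)\cap\mathcal H$ has dimension at least $r$. On this subspace, (11) yields

$$h^H(G-W)h=h^H(G-A)h\ge\gamma t\|h\|^2 .$$

Since $G-W\succeq0$, its trace is at least $\gamma rt$. □

### Appendix 2: proof of Lemma 5

*The layout.* Fix integers $m\ge\max\{2/\beta,\,3/(1-\beta)\}$ and $n\ge3$. Besides user 0, we use a chain of $n$ groups of $m$ users each. The antennas are antenna 1, antenna 2, link antennas $z_1,\dots,z_n$, and private antennas belonging to single groups. The weights are assigned in the order $i=1,\dots,n$:

- Group 1 gives weight $\kappa$ to antenna 2.
- Group 2 gives weight $1-\beta$ to antenna 1.
- Each group $i\ge2$ gives weight $1-b_{i-1}$ to $z_{i-1}$.
- Each group $i$ splits the remainder of its total $m\beta$ into an integer part and a fractional part $b_i$. It gives weight one to as many private antennas as the integer part, and weight $b_i$ to $z_i$.

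The remainders are nonnegative because $m\beta\ge2$. Each support has at most $m\beta+3\le m$ elements. Each $b_i$ belongs to $-\kappa+\mathbb Z+\beta\mathbb Z$, so $0<b_i<1$.

Write $z=z_n$. The matrix $F$ is diagonal, and its only nonzero entries are $f_2=1-\kappa$ and $f_z=1-b_n$. Set $d_2=1$, $d_z=f_z/\kappa$, and all other $d_\ell=0$.

*The lower bound on $R_1$.* Take a rank-one feasible point. Let $J_2$ be group 1 and $J_z$ be group $n$. For $\ell\in\{2,z\}$, the users in $J_\ell$ are the only ones whose vectors $a_j$ are nonzero on antenna $\ell$. Their vectors vanish on antenna 1. Define $y_\ell,c_\ell\ge0$ by

$$y_\ell^2=\sum_{j\in J_\ell}[G_j]_{\ell\ell},\qquad c_\ell^2=\sum_{j\in J_\ell}[G_j]_{11}.$$

Each $\Delta_j$ is at least the power that $G_j$ places outside the support of $a_j$. Hence

$$\sum_j\Delta_j\ge\sum_{\ell\in\{2,z\}}\bigl(c_\ell^2+[S]_{\ell\ell}-y_\ell^2\bigr).$$

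Using (2) and $f_\ell\le1$, we get

$$\beta N+c_2^2+c_z^2\le f_2y_2^2+f_zy_z^2\le d_2y_2^2+\kappa d_zy_z^2\le\mathrm{Tr}(DS). \tag{12}$$

Take $x=\tau e_1+\sqrt{d_\ell}\,e_\ell$ from (4). The triangle inequality for the seminorm defined by $\sum_{j\in J_\ell}G_j\preceq Q_0$ gives

$$\sqrt{d_\ell}\,y_\ell\le(x^HQ_0x)^{1/2}+|\tau|c_\ell .$$

By the Cauchy–Schwarz inequality and (4), $d_\ell y_\ell^2\le\lambda(1+c_\ell^2/N)$.

If $\lambda\le N$, this is at most $\lambda+c_\ell^2$, and (12) yields $\beta N\le(1+\kappa)\lambda$. If $\lambda>N$, the same inequality holds trivially. Therefore

$$N=1+\lambda\epsilon^2\ge1+\frac{\beta\epsilon^2}{1+\kappa}N .$$

This is impossible if $\beta\epsilon^2\ge1+\kappa$. Otherwise it gives the stated bound, since the cost is at least $\beta N$ by (12).

*A strict point of low cost.* Take $\mu_0$ from (6), and put $\mu_i=b_i(1-b_i)\le1/4$ for $1\le i\le n$. Define

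$$\xi_0=0,\qquad \xi_{i+1}=\xi_i+1/\mu_i,\qquad L=\xi_{n+1}\ge4n .$$

The number $\xi_2$ does not depend on $n$. For $\zeta>0$, let

$$\phi_i=\frac\beta L\min\{\xi_i(L-\xi_2),\ \xi_2(L-\xi_i)\}+\zeta\,\xi_i(L-\xi_i),$$

so that $\phi_0=\phi_{n+1}=0$. As a function of $\xi_i$, the first term is piecewise linear, and its slope drops by $\beta$ at $\xi_2$. Give each user $j$ of group $i$ the covariance $\phi_ia_ja_j^H$, and set

$$G_0=(\beta\phi_2+\gamma)e_1e_1^H+\gamma\kappa\phi_1e_2e_2^H .$$

The matrix $S$ is diagonal. Its entries are $\phi_2+\gamma$ on antenna 1, $(1+\gamma)\kappa\phi_1$ on antenna 2, $b_i\phi_i+(1-b_i)\phi_{i+1}$ on $z_i$, and $\phi_i$ on the private antennas of group $i$. For a user of group $i$, formula (5) becomes

$$m\,a_j^HX_ja_j=\mu_{i-1}(\phi_i-\phi_{i-1})-\mu_i(\phi_{i+1}-\phi_i)-\beta\mathbf 1_{\{i=2\}}=\zeta(\xi_{i+1}-\xi_{i-1})>0 .$$

The matrix $X_0$ is also diagonal, with $[X_0]_{11}=1$, $[X_0]_{22}=0$ and $[X_0]_{zz}=-[S]_{zz}$. The left side of the constraint on user 0 is therefore at least $1-\epsilon^2d_z[S]_{zz}$.

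The cost is $[S]_{22}+d_z[S]_{zz}$. As $\zeta\to0$,

$$[S]_{22}\to\nu\,\frac{L-\xi_2}{L}\le\nu,\qquad d_z[S]_{zz}=\frac{\mu_n\phi_n}{\kappa}\to\frac{\beta\xi_2}{\kappa L}.$$

Taking $n$ large and then $\zeta$ small makes $d_z[S]_{zz}$ arbitrarily small. Multiplying all covariances by a factor slightly above $1/(1-\epsilon^2d_z[S]_{zz})$ then gives a strict point of cost less than $v$. □
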